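\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the\\
Front Multi-Objective Projected Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the Front Multi-Objective Projected Gradient
(\texttt{FMOPG}) algorithm, the local search in the memetic procedure of
Lapucci, Mansueto and Schoen. Their main theoretical result states that its
iterates have limit points, all of them Pareto-stationary. Existing analyses of
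such methods rely on nested subsequences or on the hypervolume indicator. We
give a short, self-contained proof that needs neither. One fixed step size is
acceptable at all iterates that violate stationarity by a given amount. The
successors of these iterates are therefore uniformly separated in a bounded
part of the objective space, so they are finitely many. The same argument shows
that the method is well defined and that the stationarity measure vanishes
along the whole sequence.
\end{abstract}

\noindent\textbf{Keywords} Multi-objective optimization $\cdot$ Descent method
$\cdot$ Front line search $\cdot$ Pareto stationarity

\noindent\textbf{Mathematics Subject Classification (2020)} 90C29 $\cdot$ 90C30

\section{Introduction}

When several objectives are in conflict, one usually looks for a set of
trade-offs. Two families of algorithms are commonly used for this purpose.
Evolutionary methods, such as \texttt{NSGA-II} \cite{deb}, explore the feasible
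set with a population. Descent methods \cite{drummond,fliege} use derivatives
to approach Pareto-stationary points, and their front versions \cite{cocchi} do
so while updating a list of non-dominated solutions.

Lapucci, Mansueto and Schoen \cite{lms} joined the two families in a memetic
algorithm, whose local search is the \textit{Front Multi-Objective Projected
Gradient} (\texttt{FMOPG}) method. Their main theoretical result
\cite[Proposition 3]{lms} is that the iterates of \texttt{FMOPG} have limit
points and that each of these is Pareto-stationary. The difficulty comes from
the line search. A new point only has to improve on each stored point in
\emph{some} objective, so no objective need decrease monotonically.

Two techniques are in use for front methods. The first one assumes a
non-stationary limit point, shows through nested subsequences that the step
sizes tend to zero, and draws a contradiction from the rejected steps. It is
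the technique of \cite{cocchi,lms}, and it reappears in \cite{ifsd,fd}. The
second one measures progress by the hypervolume of the dominated region. It has
given convergence and complexity results for direct search \cite{wcc}, front
descent \cite{fd,nonmonotone} and high-order methods \cite{hop}.

In this paper, we prove the result of \cite{lms} directly, from one estimate on
the line search and the pigeonhole principle. Both ingredients have a history.
Uniformly acceptable step sizes are classical in scalar optimization
\cite{armijo,ortega}. The fact that a bounded region has room for only finitely
many sufficiently non-dominated points underlies $\varepsilon$-dominance
archives \cite{laumanns} and the analysis of Direct Multisearch \cite{dms}. Our
contribution is to show that these two facts, applied in this order to the
\emph{successors} of the far-from-stationary iterates, replace the entire
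analysis of \texttt{FMOPG}. No result from the literature is used beyond
elementary calculus and compactness.

Section \ref{sec:prelim} fixes the notation and recalls the line search.
Section \ref{sec:fmopg} contains the algorithm and the proof, which Section
\ref{sec:comparison} compares with earlier arguments. Section
\ref{sec:conclusions} concludes. Appendix \ref{app:fpga} treats the other
descent method of \cite{lms}.

\section{Preliminaries}
\label{sec:prelim}

The problem under study is
\begin{equation}
\min_{x\in\Omega}\;F(x)=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
with $F:\mathbb{R}^n\to\mathbb{R}^m$ continuously differentiable and
$\Omega\subseteq\mathbb{R}^n$ non-empty, closed and convex. This includes the
possibly unbounded boxes of \cite{lms}. The norm $\|\cdot\|$ on $\mathbb{R}^n$
is arbitrary, and inequalities between vectors are componentwise.

Throughout, $I$ is a non-empty subset of $\{1,\ldots,m\}$ and
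$F_I=(f_j)_{j\in I}$. A point $y$ \emph{dominates} $x$ w.r.t.\ $F_I$ if
$F_I(y)\le F_I(x)$ and $F_I(y)\ne F_I(x)$. For $X\subseteq\Omega$, we write
$X^I$ for the set of points of $X$ that no point of $X$ dominates w.r.t.\
$F_I$.

\begin{definition}
\label{def:stat}
A direction $d$ is \emph{feasible} at $\bar x\in\Omega$ if
$\bar x+td\in\Omega$ for all small $t>0$. The point $\bar x$ is
\emph{Pareto-stationary} w.r.t.\ $F_I$ if
$\max_{j\in I}\nabla f_j(\bar x)^Td\ge0$ for every such $d$.
\end{definition}

\subsection{Descent directions}

The search direction at $x\in\Omega$ is any minimizer in
\begin{equation}
\label{eq:theta}
\theta^I(x)=\min_{\substack{x+d\in\Omega\\ \|d\|\le1}}\;
\max_{j\in I}\nabla f_j(x)^Td .
\end{equation}
The minimum is taken over a compact set containing $d=0$, so it is attained and
$\theta^I(x)\le0$. As $\Omega$ is convex, the feasible directions at $x$ are the
positive multiples of the elements of this set. Hence $\theta^I(x)=0$ exactly
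when $x$ is Pareto-stationary w.r.t.\ $F_I$.

\subsection{The front line search}

Algorithm \ref{alg:bfals} is the line search \texttt{B-FALS} of \cite{lms}, a
constrained version of the one in \cite{cocchi}. Its parameters $\alpha_0>0$
and $\beta,\delta\in(0,1)$ are fixed once and for all, and $\mathbf 1$ is the
vector of ones.

\begin{algorithm}[h]
\caption{Bound-constrained Front Armijo-type Line Search}\label{alg:bfals}
Input: $I$, a finite set $X\subseteq\Omega$, $x\in X^I$ with
$\theta=\theta^I(x)<0$, a minimizer $d$ in \eqref{eq:theta}.\\
$\alpha=\alpha_0$\\
\While{$x+\alpha d\notin\Omega$ \textbf{or} $\exists\,y\in X^I$ with
$F_I(y)+\mathbf 1\beta\alpha\theta<F_I(x+\alpha d)$}{
$\alpha=\delta\alpha$
}
\Return $\alpha$
\end{algorithm}

Since $X$ is finite, for each $y\in X$ there is $y'\in X^I$ with
$F_I(y')\le F_I(y)$. The test is therefore unchanged if $y$ ranges over all of
$X$. In other words, \texttt{B-FALS} returns the largest trial step
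$\alpha\in\{\alpha_0,\alpha_0\delta,\alpha_0\delta^2,\ldots\}$ such that
\begin{equation}
\label{eq:accept}
x+\alpha d\in\Omega
\qquad\text{and}\qquad
\max_{j\in I}\,\bigl[f_j(y)-f_j(x+\alpha d)\bigr]\ge\beta\alpha|\theta|
\quad\forall\,y\in X.
\end{equation}

\section{The Front Multi-Objective Projected Gradient algorithm}
\label{sec:fmopg}

\subsection{Algorithmic scheme}

\texttt{FMOPG} (Algorithm \ref{alg:fmopg}) starts from a member $x_0$ of a
finite population $X_0$ and stores every point that it generates.

\begin{algorithm}[h]
\caption{Front Multi-Objective Projected Gradient}\label{alg:fmopg}
Input: $I$, a finite set $X_0\subseteq\Omega$, $x_0\in X_0$.\\
$k=0$\\
\While{$x_k$ is not Pareto-stationary w.r.t.\ $F_I$}{
Let $d_k$ be a minimizer in \eqref{eq:theta} at $x_k$\\
$\alpha=\texttt{B-FALS}(I,X_k,x_k,d_k)$\\
$x_{k+1}=x_k+\alpha d_k$\\
$X_{k+1}=X_k\cup\{x_{k+1}\}$\\
$k=k+1$
}
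\Return $\{x_k\}$
\end{algorithm}

\subsection{Algorithm analysis}

We work under Assumptions 1 and 2 of \cite{lms}, except that $x_0$ is allowed
to be stationary.

\begin{assumption}
\label{ass:main}
We have $x_0\in X_0^I$, and the set
$\mathcal L=\bigcup_{j=1}^m\{x\in\Omega\mid f_j(x)\le f_j(x_0)\}$ is compact.
\end{assumption}

We first show that, away from stationarity, the line search improves on every
stored point by a margin that does not depend on the list.

\begin{proposition}
\label{prop:margin}
For every compact set $C\subseteq\Omega$ and every $\varepsilon>0$ there is
$\eta>0$ with the following property. On any input $(I,X,x,d)$ with $x\in C$ and
$\theta=\theta^I(x)\le-\varepsilon$, \texttt{B-FALS} terminates, and the new
point $x^+=x+\alpha d\in\Omega$ satisfies
\begin{equation}
\label{eq:margin}
\max_{j\in I}\,\bigl[f_j(y)-f_j(x^+)\bigr]\ge\eta\qquad\forall\,y\in X.
\end{equation}
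\end{proposition}

\begin{proof}
The $m$ functions $(x,d,t)\mapsto\nabla f_j(x+td)^Td$ are uniformly continuous
on the compact set $C\times\{\|d\|\le1\}\times[0,1]$. We can thus fix a trial
step $\tau=\alpha_0\delta^h\le1$ such that, for all $j$,
\begin{equation}
\label{eq:uc}
\nabla f_j(x+td)^Td\le\nabla f_j(x)^Td+(1-\beta)\varepsilon
\qquad\forall\,x\in C,\ \|d\|\le1,\ t\in[0,\tau].
\end{equation}
For an input as in the statement and $j\in I$, the right-hand side is at most
$\theta+(1-\beta)|\theta|=-\beta|\theta|$. Integrating over $t\in[0,\tau]$ gives
\begin{equation*}
f_j(x)-f_j(x+\tau d)\ge\beta\tau|\theta|\qquad\forall\,j\in I.
\end{equation*}
Since $x\in X^I$, each $y\in X$ has $f_j(y)\ge f_j(x)$ for some $j\in I$. Also,
$x+\tau d\in\Omega$ by convexity. So $\tau$ satisfies \eqref{eq:accept}, and
\texttt{B-FALS} stops with $\alpha\ge\tau$. Condition \eqref{eq:accept} for this
$\alpha$ yields \eqref{eq:margin} with $\eta=\beta\tau\varepsilon$.
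\end{proof}

The main result, which contains \cite[Proposition 3]{lms}, now follows.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass:main}, \texttt{FMOPG} is well defined. Unless it
stops at a point that is Pareto-stationary w.r.t.\ $F_I$, it generates an
infinite sequence $\{x_k\}$ with $\theta^I(x_k)\to0$. This sequence has limit
points, and all of them are Pareto-stationary w.r.t.\ $F_I$.
\end{theorem}

\begin{proof}
\emph{Step 1: the iterates exist and $x_k\in\mathcal L\cap X_k^I$.}
This holds for $k=0$. Suppose that it holds for $k$ and that $\theta^I(x_k)<0$.
By Proposition \ref{prop:margin} with $C=\mathcal L$ and
$\varepsilon=|\theta^I(x_k)|$, the point $x_{k+1}\in\Omega$ exists and is
strictly better than each $y\in X_k$ in some objective of $I$. Hence
$x_{k+1}\in X_{k+1}^I$ and, taking $y=x_0$, also $x_{k+1}\in\mathcal L$.

\smallskip
\emph{Step 2: $\theta^I(x_k)\to0$.}
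Fix $\varepsilon>0$, let $K=\{k\mid\theta^I(x_k)\le-\varepsilon\}$, and take
$\eta$ from Proposition \ref{prop:margin} with $C=\mathcal L$. If $i<k$ belong
to $K$, then $x_{i+1}\in X_k$, so \eqref{eq:margin} gives
\begin{equation}
\label{eq:sep}
\|F_I(x_{i+1})-F_I(x_{k+1})\|_\infty\ge\eta .
\end{equation}
The bounded set $F_I(\mathcal L)$ cannot contain infinitely many points at
mutual distance at least $\eta$. Thus $K$ is finite.

\smallskip
\emph{Step 3: limit points.}
These exist and lie in $\Omega$, because $\mathcal L\subseteq\Omega$ is compact.
Let $\bar x$ be one of them and let $d$ be feasible at $\bar x$. After a
positive rescaling, $\|d\|<1$ and $z=\bar x+d\in\Omega$. For $x_k$ close to
$\bar x$, the vector $z-x_k$ is admissible in \eqref{eq:theta}, so
\begin{equation*}
\theta^I(x_k)\le\max_{j\in I}\nabla f_j(x_k)^T(z-x_k).
\end{equation*}
Along a subsequence converging to $\bar x$, this becomes
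$0\le\max_{j\in I}\nabla f_j(\bar x)^Td$.
\end{proof}

Finite termination is an immediate consequence of $\theta^I(x_k)\to0$.

\begin{corollary}
\label{cor:finite}
Under Assumption \ref{ass:main}, for every $\varepsilon>0$, \texttt{FMOPG}
reaches a point with $\theta^I(x_k)>-\varepsilon$ after finitely many
iterations.
\end{corollary}

The analysis is complete. The next two remarks relate our formulation to that
of \cite{lms}, and the third makes Step 2 quantitative.

\begin{remark}
In \cite{lms}, the set $X_0$ is drawn from a finite population. We used
finiteness only to pass from $X^I$ to $X$ in \eqref{eq:accept}, a passage that
the original proof also makes. It remains valid for compact $X$: choose $y'$
minimizing $\sum_{j\in I}f_j$ over $\{w\in X\mid F_I(w)\le F_I(y)\}$. Theorem
\ref{thm:main} therefore holds for compact $X_0$ as well.
\end{remark}

\begin{remark}
The inequality in Corollary \ref{cor:finite} is the form of
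$\varepsilon$-stationarity used in the proof of \cite[Proposition 4]{lms}.
Definition 4 of \cite{lms} instead minimizes over all feasible directions with
$\|d\|\le1$, without requiring $x+d\in\Omega$. With that measure, finite
termination can fail. For $F(x)=x$, $\Omega=[0,1]$, $X_0=\{1\}$ and
$\alpha_0=1/2$, the iterates are $x_k=2^{-k}$, and that measure equals $-1$ at
each of them. Theorem \ref{thm:main} does not depend on this distinction.
\end{remark}

\begin{remark}
If the gradients are Lipschitz continuous, then
$[\nabla f_j(x+td)-\nabla f_j(x)]^Td\le Lt$ for some $L>0$ and all
$\|d\|\le1$, $t\ge0$. For small $\varepsilon$, \eqref{eq:uc} then holds with a
trial step $\tau\ge\delta(1-\beta)\varepsilon/L$, so that
$\eta\ge\beta\delta(1-\beta)\varepsilon^2/L$. By \eqref{eq:sep}, a half-open
cube of side $\eta$ contains $F_I(x_{k+1})$ for at most one $k\in K$. Hence
$|K|=O(\varepsilon^{-2|I|})$. The same exponent is obtained through the
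hypervolume, for other algorithms, in \cite{hop,wcc}.
\end{remark}

\section{Comparison with earlier analyses}
\label{sec:comparison}

All statement numbers and comments in this paper refer to the arXiv versions of
the cited works, where these are listed.

\subsection{Arguments by subsequences}

The proof of \cite[Proposition 3]{lms} nests one contradiction inside another.
It extracts four subsequences, introduces two next-index maps, and uses the
continuity of $\theta^I$. After showing that the step sizes vanish along a
subsequence, it analyzes the last rejected step. It also rests on two
propositions and a corollary about the line search, the first of which is
completed by reference to a proof in \cite{cocchi}. Finite termination takes one
more argument by contradiction.

Here, Proposition \ref{prop:margin} is the only estimate, and it serves both for
well-definedness and for convergence. Because $\tau$ is fixed in advance,
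vanishing or rejected steps never need to be examined. Because \eqref{eq:sep} is
stated in norm, we need not track which objective improves. The only
subsequence is the one that defines a limit point, and the continuity of
$\theta^I$ is not needed.

Comparing successors also settles a point of indexing. A margin at iteration $k$
is a property of $x_{k+1}$. In \cite{lms}, the margin is known at the iterations
of a subsequence $\bar K$ and is then used for a point whose own index is in
$\bar K$, although the preceding index need not be. This issue does not arise in
\eqref{eq:sep}.

The later proofs of \cite[Proposition 6]{ifsd} and \cite[Proposition 5.5]{fd}
retain the nested subsequences and the analysis of rejected steps. They concern
modified algorithms and exploit a step that decreases all the objectives, which
\texttt{B-FALS} does not guarantee.

\subsection{Arguments by hypervolume}

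The closest argument in structure that we know is
\cite[Propositions 7--10]{hop}, for an unconstrained regularization method with
Lipschitz derivatives. As in Proposition \ref{prop:margin}, a decrease relative
to a non-dominated point is turned into a margin over the whole list. This
observation also appears, in contrapositive form, in \cite{lms}. The margin is
then converted into a gain in hypervolume by \cite[Lemma 3.1]{wcc}.

That route could replace Step 2, but it requires a reference point, a lower
bound on each gain in volume and an upper bound on the total volume. Inequality
\eqref{eq:sep} makes all three unnecessary. For objectives that are only
continuously differentiable, the hypervolume proof of
\cite[Theorem 1]{nonmonotone} uses these tools in addition to subsequences and
rejected steps.

\section{Conclusions}
\label{sec:conclusions}

We proved the convergence theorem for \texttt{FMOPG} in its original generality.
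The line search gains a uniform margin wherever stationarity fails by a fixed
amount, and a bounded set of objective values leaves room for this only finitely
often. Well-definedness, stationarity of the limit points and finite termination
all follow from that one estimate.

\appendix
\setcounter{proposition}{0}
\renewcommand{\theproposition}{A\arabic{proposition}}

\section{The Front Projected Gradient Algorithm}
\label{app:fpga}

The convergence of the \textit{Front Projected Gradient Algorithm}
(\texttt{FPGA}) is obtained in \cite[Proposition A2]{lms} by adapting a proof
from \cite{cocchi}. It also follows from Proposition \ref{prop:margin}.

\subsection{Algorithmic scheme}

\texttt{FPGA} updates a finite list, initially $Y_0=X_0\subseteq\Omega$. We
number its line searches consecutively, across all outer iterations, by
$s=0,1,\ldots$. Search $s$ selects an index set $I_s$ and a point
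$u_s\in Y_s^{I_s}$ with $\theta^{I_s}(u_s)<0$, and obtains $u_s^+$ by
\texttt{B-FALS} with $X=Y_s$. The list $Y_{s+1}$ results from inserting $u_s^+$
and deleting the points that it dominates w.r.t.\ $F$. The order in which points
are selected plays no role below.

In a \emph{linked sequence} \cite{llr}, each term $x_{k+1}$ is produced during
outer iteration $k$ by a search started at $x_k$. Every linked sequence is thus
a subsequence of $\{u_s\}$.

\subsection{Algorithm analysis}

\begin{proposition}
Suppose that the set $\mathcal L$ of Assumption \ref{ass:main} is compact for
some $x_0\in X_0$. Then every search of \texttt{FPGA} terminates at a feasible
point. If there are infinitely many searches, $\{u_s\}$ lies in $\mathcal L$ and
all its limit points are Pareto-stationary w.r.t.\ $F$. In particular, every
linked sequence has limit points, all of them Pareto-stationary w.r.t.\ $F$.
\end{proposition}

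\begin{proof}
The first claim is Proposition \ref{prop:margin} with $C=\{u_s\}$ and
$\varepsilon=|\theta^{I_s}(u_s)|$. A point leaves the list only when a point
dominating it enters. So, for each $p\in Y_0\cup\dots\cup Y_s$, there is
$y\in Y_s$ with $F(y)\le F(p)$.

Take $p=x_0$. As $u_s\in Y_s^{I_s}$, some $j\in I_s$ satisfies
$f_j(u_s)\le f_j(y)\le f_j(x_0)$. By \eqref{eq:accept}, the same holds for
$u_s^+$, possibly with another $j$. Hence $u_s,u_s^+\in\mathcal L$.

Now fix $\varepsilon>0$, let $\eta$ be given by Proposition \ref{prop:margin}
with $C=\mathcal L$, and take $p=u_r^+$ with $r<s$. If
$\theta^{I_s}(u_s)\le-\varepsilon$, then
\begin{equation*}
\|F(u_r^+)-F(u_s^+)\|_\infty
\ge\max_{j\in I_s}\,\bigl[f_j(y)-f_j(u_s^+)\bigr]\ge\eta .
\end{equation*}
Since $F(\mathcal L)$ is bounded, this happens for only finitely many $s$, and
so $\theta^{I_s}(u_s)\to0$. For $I=\{1,\ldots,m\}$ we have
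$\theta^{I_s}(u_s)\le\theta^I(u_s)\le0$. Therefore $\theta^I(u_s)\to0$, and Step
3 of the proof of Theorem \ref{thm:main} applies to $\{u_s\}$.
\end{proof}

\end{document}
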